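# QPS-Cal: 100% Throughput and Size-Independent Delay under i.i.d. Traffic with Three Constant-Time Iterations per Slot

Claude

*Autonomous unpublished manuscript*

## Abstract

An input-queued switch must choose a matching between its $N$ inputs and $N$ outputs in every time slot. Gong, Xu, Liu and Maguluri proved that QPS-r, which does $O(1)$ work per port, is stable and has average delay bounded independently of $N$ whenever the load $\rho$ is below $1/2$.

We obtain both guarantees at every load $\rho<1$ with a new algorithm, QPS-Cal. The traffic model is theirs: arrivals are bounded, i.i.d. over time and independent across queues. QPS-Cal runs three propose-accept iterations per slot, each costing $O(1)$ word operations per port. This constant depends on neither $N$ nor $\rho$. A self-tuning version, whose words must also hold a clock, needs no knowledge of the traffic. For Markovian arrivals, we prove that a suitably tuned version has bounded average delay at every load below one, with a bound that involves the mixing time. The size-independent bound is exponential in a power of $1/(1-\rho)$, so the contribution is theoretical.

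## 1. Introduction

Routers and data-center switches connect many ports at line rates that leave only nanoseconds for a scheduling decision. In an input-queued crossbar, that decision is a matching between inputs and outputs. Ideally, a scheduler would do constant work per port, keep the queues stable at every load below capacity, and have a delay that does not grow with the number of ports.

### 1.1 The Family of Constant-Time Schedulers

QPS-r [1] provides all three properties on half of the capacity region. Its analysis rests on an averaged form of an inequality satisfied by maximal matchings, and it inherits their threshold of $1/2$. Its successor SW-QPS [2] reaches about 90% throughput in simulations, but [2] proves no such guarantee. Centralized batching handles every fixed load below one with delay $O(\log N)$ [3]. The recent account in [4] lists this as the known bound for general fixed loads.

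| Algorithm | Work per slot | Proved stable for | Proved delay at fixed load |
|---|---|---|---|
| QPS-r [1] | $O(1)$ per port | $\rho<1/2$ | $O(1)$ |
| Batching [3] | polynomial in $N$, centralized | $\rho<1$ | $O(\log N)$ |
| **QPS-Cal** | $O(1)$ per port | $\rho<1$ | $O(1)$ |

### 1.2 QPS-Cal: The Whole Capacity Region at Constant Cost

Our main result is Theorem 3. Suppose that arrivals are i.i.d. over time, independent across queues, and at most $a_{\max}$ per queue per slot. Then one algorithm, running three constant-time iterations per slot, achieves at every load $\rho<1$ a long-run average delay of at most

$$C\,a_{\max}\,(1-\rho)^{-17}\min\big\{N,\ 2^{C(1-\rho)^{-6}}\big\},\tag{1}$$

where $C$ is an absolute constant. We know of no earlier algorithm for an unbuffered crossbar that provably has all three properties at a cost independent of the load.

The difficulty is that the cost may not grow as $\rho\to1$. An expensive matching can be amortized by using it for many slots. But that requires many packets in the same queue, and under uniform traffic they take order $N$ slots to accumulate.

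QPS-Cal therefore fills a calendar of future slots in three steps.

1. Packets of the same queue are gathered into large *bundles* where possible. An expensive local algorithm schedules the bundles, at negligible cost per packet.
2. Each remaining packet, a *single*, takes a random slot free at both of its ports, using one successful message exchange. A port has few singles for any one partner. We show that, as a result, the two sets of free slots are usually independent, and so they intersect.
3. QPS serves the few leftover packets in a small set of reserved slots.

We do not improve the analysis of QPS-r itself, and below load $1/2$ its delay bound is numerically far better than (1). Our constants are too large for simulation.

Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 treat i.i.d. and Markovian arrivals. Section 6 discusses related work and the origins of our tools, and Section 7 concludes.

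## 2. Background on Crossbar Scheduling

### 2.1 Input-Queued Crossbar Switch

Input $i$ keeps a virtual output queue (VOQ) for each output $j$, of length $q_{ij}(t)$ in slot $t$. Write $Q(t)=(q_{ij}(t))$. Each packet takes one slot to send, and the packets sent in a slot must form a matching. There is no speedup.

A *port* is an input or an output. We view a set of packets as a bipartite multigraph on the ports. For a nonnegative matrix $X$, let $X_u$ be the row sum if $u$ is an input and the column sum if $u$ is an output. Let $\|X\|$ be the sum of all entries, so that $\sum_uX_u=2\|X\|$. We write $[n]=\{1,\dots,n\}$.

### 2.2 Parallel Iterative Algorithms

Each port is a processor with its own memory. Arithmetic, bitwise operations, memory accesses and uniform draws from an integer range take unit time on words. A word has $O(\log(N\kappa/\varepsilon))$ bits, where $\varepsilon$ and $\kappa$ are the design parameters below. As in QPS, a word can also hold a queue length.

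In one *iteration*:

- Each input sends at most one proposal of $O(1)$ words, to one output.
- Each output that receives proposals reads exactly one, and may answer its sender with $O(1)$ words. The choice follows any fixed rule, possibly randomized, that depends only on the set of senders.
- Each port performs $O(1)$ operations.

An input also spends $O(1)$ operations to enqueue each arriving packet. All these constants are absolute.

## 3. The QPS-Cal Algorithm

### 3.1 Frames and Parameters

The design parameters are a load margin $\varepsilon\in(0,1)$ and an integer burstiness bound $\kappa\ge1$. Let $\eta$ be the power of two in $(\varepsilon/64,\varepsilon/32]$, and let $\delta=\eta/256\le2^{-13}$. Define the integers

$$K=\delta^{-3},\quad W=\delta^{-4},\quad L=2\delta^{-4},\quad B=\delta^{-6},\quad M=\delta^{-10},$$

$$\mu=(1-2\eta)\frac{MB}{K},\quad G=\kappa\min\{N,2^{9B}\},\quad S=GMB,\quad T=(1+\eta)S.$$

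They satisfy

$$GK\mu=(1-2\eta)S,\qquad G\mu\le\delta^3S,\qquad S\ge\kappa\delta^{-16}.\tag{2}$$

Time is divided into frames of $T$ slots. A frame has $\eta S$ *reserve* slots and $S$ *regular* slots. The regular slots are labelled $(g,m,c)\in[G]\times[M]\times[B]$. We call $g$ the *group*, $(g,m)$ the *block* and $c$ the *color*.

The arrivals of frame $n$ are processed during frame $n+1$, when slots of frame $n+2$ are booked. A booking names only a VOQ, which sends its oldest packet when the slot comes. Packets of a VOQ thus leave in order, and we may treat them as interchangeable.

Let $A=A(n)$ be the matrix of arrivals in frame $n$. Port $u$ is *overloaded* if $A_u>(1-6\eta)S$. An overloaded input skips Steps 1 and 2. Every other input divides the arrivals of each VOQ into *bundles* of exactly $\mu$ packets and fewer than $\mu$ *singles*.

### 3.2 Step 1: Bundles

**Admission.** Each bundle independently draws a uniform label $(g,h)\in[G]\times[W]$. One iteration is devoted to each label. An input with exactly one bundle of that label proposes it, unless $K$ of its bundles are already admitted to group $g$. An output admits the bundle it reads, unless it has already admitted $K$ bundles to group $g$.

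The admitted bundles of group $g$ form a multigraph $H_g$ of maximum degree at most $K$. Edges at the same port have distinct labels.

**Halving.** The following operation acts on a subgraph of $H_g$.

1. Each port pairs its edges in order of label, leaving at most one unpaired. The pairings link the edges into *chains*, which are paths or even cycles.
2. Each edge is deleted independently with probability $\delta^2$, which breaks up the chains. Every remaining chain with more than $L$ edges is then deleted.
3. Each remaining chain keeps alternate edges. Its edge with the smallest pair (input, label) tosses a fair coin to decide whether it is among those kept.

Paired edges are never both kept, so degree $d$ becomes at most $\lceil d/2\rceil$. Hence $\log_2K$ successive halvings turn $H_g$ into a matching. We compute one such matching for each color, starting from $H_g$ each time and using independent coins.

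**Booking.** A bundle of $H_g$ that is matched in at least $\mu/M$ colors takes the first $\mu/M$ of them. For each such color $c$, it books the $M$ slots $(g,m,c)$, $m\in[M]$.

For every block $(g,m)$, port $u$ initializes a *free set* $F_u(g,m)$. It consists of the colors whose matching in group $g$ misses $u$.

### 3.3 Step 2: Singles

If $N\le2^{9B}$, this step is skipped. Otherwise $B<\log_2N$, so a free set fits in one word as a bitmap. Each single independently draws a uniform block.

**Proposing.** Put $z=\delta^2S$ and $\Delta_k=S-kz$. There are $k^*=(1-\delta)/\delta^2$ phases, numbered from $0$, each of $23z/8$ iterations. Note that $\Delta_{k^*}=\delta S$.

A single is *live* until its proposal is read or its input quits. An input quits this step if it has more than $\Delta_{k+1}$ live singles at the end of phase $k$. In each iteration of phase $k$, an input draws a uniform index from $[\Delta_k]$ and proposes its live single of that index, if there is one. So each live single is proposed with probability $1/\Delta_k$.

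**Accepting.** A proposal from $i$ to $j$ carries the single's block $(g,m)$ and the bitmap $F_i(g,m)$. On reading it, $j$ picks a uniform color $c\in F_i(g,m)\cap F_j(g,m)$ and replies. The single books slot $(g,m,c)$, and both ports remove $c$ from these sets. If the intersection is empty, $j$ reports that the single has *failed*, and it is not tried again.

### 3.4 Step 3: The Pool

The unbooked arrivals of frame $n$ form a matrix $U=U(n)$. They join a *pool* that persists between frames.

We then run $\eta S$ iterations of queue-proportional sampling (QPS) [5], one for each reserve slot. Each input with pool packets proposes a uniformly random one. Each output accepts the proposal it reads. The accepted packets book that reserve slot and leave the pool.

By construction, the bookings for every slot form a matching. The following bound is proved in Appendix A.

**Proposition 1.** *Processing a frame takes at most $2.94\,T$ iterations in the worst case. Thus three iterations per slot suffice for all $N$, $\varepsilon$ and $\kappa$.*

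## 4. Throughput and Delay Analysis under i.i.d. Arrivals

### 4.1 Preliminaries

Let $a_{ij}(t)$ be the number of arrivals to VOQ $(i,j)$ in slot $t$. In this section these variables are i.i.d. over $t$ and independent across VOQs, with means $\lambda_{ij}$ and variances $\sigma_{ij}^2$. Put $\Lambda=(\lambda_{ij})$, $\rho=\max_u\Lambda_u$ and $\lambda=\|\Lambda\|>0$. Until Section 4.6 we assume

$$\rho\le1-\varepsilon,\qquad \sigma_{ij}^2\le\kappa\lambda_{ij}\ \text{ for all } i,j.\tag{3}$$

If $a_{ij}(t)\le a_{\max}$, as in [1], the second condition holds with $\kappa=a_{\max}$.

**Fact 1.** *The entries of $A$ are independent, $\operatorname{Var}A_{ij}\le\kappa\,\mathbf EA_{ij}$, and $\mathbf EA_u\le(1-\varepsilon)T\le(1-7\eta)S$.*

**Fact 2.** *If $X$ is binomial with mean at most $y$, where $y\ge\delta^{-3}$, then $\Pr[|X-\mathbf EX|\ge\eta y]\le1/(\eta^2y)\le\delta$.*

This is Chebyshev's inequality. We use it with $y=K$, $B/K$ and $B$.

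**Fact 3.** *If a port is not overloaded and has $b$ bundles and $s$ singles, then $b/(GK)+s/S\le1-4\eta$.*

Indeed, by (2) the left side is at most $(\mu b+s)/((1-2\eta)S)\le(1-6\eta)/(1-2\eta)\le1-4\eta$.

### 4.2 Why Are Three Iterations Enough?

QPS needs the load at every port to be below half of the service offered. The next lemma shows that Steps 1 and 2 bring the pool well inside this range.

**Lemma 1.** *If $A$ has the properties in Fact 1, then $\mathbf EU_u\le\eta S/8$ for every port $u$.*

Call an input *clean* if it is not overloaded and at most $z$ of its packets in $A$ go to overloaded outputs. Call a packet *good* if its input is clean and its output is not overloaded. A port with a good packet has at most $S$ packets in $A$.

We bound four kinds of leftovers: packets that are not good, good packets in unbooked bundles, good singles that are never read, and good singles that fail. Only the first bound uses the distribution of $A$.

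### 4.3 Proof of Lemma 1

**Lemma 2.** *The expected number of packets at $u$ that are not good is at most $\delta S$.*

*Proof.* Fix $(i,j)$ and $w\in\{i,j\}$. Put $X=A_{ij}$, $x=\mathbf EX$, $X'=A_w-X$ and $d=\eta S/2$. If $w$ is overloaded, then $X>x+d$ or $X'>\mathbf EX'+d$. By Fact 1 and Chebyshev's inequality,

$$\mathbf E[X;\,X>x+d]\le\frac{\kappa x}{d}+x\frac{\kappa S}{d^2},\qquad \mathbf E[X;\,X'>\mathbf EX'+d]\le x\frac{\kappa S}{d^2}.$$

Since $d\le S$, these inequalities and (2) give

$$\mathbf E[A_{ij};\ w\text{ overloaded}]\le\frac{12\kappa}{\eta^2S}\,x\le\delta^4\,\mathbf EA_{ij}.\tag{4}$$

Let $Y$ count the packets from $i$ to overloaded outputs other than $j$. It does not involve column $j$, so it is independent of $A_{ij}$. By (4), $\mathbf EY\le\delta^4S$, and hence $\Pr[Y>z]\le\delta^2$.

The packets of $(i,j)$ are good unless $i$ is overloaded, $j$ is overloaded, or $Y>z$. The expected number that are not good is therefore at most $(2\delta^4+\delta^2)\mathbf EA_{ij}$. Sum over the VOQs at $u$. ∎

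**Lemma 3.** *Given $A$, the expected number of good packets at $u$ in unbooked bundles is at most $5\delta S$. Given $H_g$, each of its edges lies in the matching of a given color with probability between $(1-\delta)/K$ and $1/K$.*

*Proof.* Consider one halving. If an edge lies in a remaining chain of more than $L$ edges, then the next $L/2$ edges on one of its sides all escaped deletion. This has probability at most $2(1-\delta^2)^{L/2}\le\delta^2$. So the edge is kept with probability between $(1-2\delta^2)/2$ and $1/2$. As $2\delta^2\log_2K\le\delta$, the second statement follows.

Now take a bundle of good packets and condition on its label $(g,h)$. By Fact 3, each of its ports has at most $(1-4\eta)GK$ bundles. It can go unbooked only in the following ways.

- Another bundle at one of its ports has the same label. This has probability at most $2K/W=2\delta$.
- At least $K$ other bundles at one of its ports draw group $g$. By Fact 2, this has probability at most $2\delta$.
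- It is admitted, but matched in fewer than $(1-2\eta)B/K$ colors. Given $H_g$, the number of these colors is binomial with mean between $(1-\delta)B/K$ and $B/K$. By Fact 2, this has probability at most $\delta$.

Sum over the at most $S$ good packets at $u$. ∎

**Lemma 4.** *Suppose Step 2 is run. Given $A$, the expected number of good singles at $u$ that are never read is at most $3\delta S$.*

*Proof.* Say that a port *slips* in phase $k$ if it starts the phase with at most $\Delta_k$ live singles and ends it, before any quitting, with more than $\Delta_{k+1}$. An input quits only by slipping. An output that is not overloaded and has not slipped earlier has at most $\Delta_k$ live singles throughout phase $k$.

Let $p_{ij}$ be the conditional probability that $i$ proposes to $j$ in a given iteration of phase $k$. It equals the number of live singles of $(i,j)$ divided by $\Delta_k$. Since $\Delta_k\ge\delta S$, we have $p_{ij}\le\mu/\Delta_k\le\delta$ and $z\le\delta\Delta_k$.

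An output $j$ with more than $\Delta_{k+1}$ live singles reads one with probability

$$1-\prod_i(1-p_{ij})\ge1-e^{-(1-\delta)}>0.36.$$

Next let $i$ be a clean input with more than $\Delta_{k+1}$ live singles. Suppose none of its non-overloaded neighbors in $A$ slipped in an earlier phase. At least $\Delta_{k+1}-z\ge(1-2\delta)\Delta_k$ of its live singles go to these neighbors, and each such neighbor $j$ has $\sum_{i'}p_{i'j}\le1$. Also $1-p\ge e^{-p/(1-\delta)}$ for $0\le p\le\delta$. So the probability that $i$ is the only proposer to some output is

$$\sum_jp_{ij}\prod_{i'\ne i}(1-p_{i'j})\ge(1-2\delta)e^{-1/(1-\delta)}>0.36.$$

In both cases, a slip requires fewer than $z$ successes in $23z/8$ trials, each with conditional success probability at least $0.36$. By comparison with a binomial variable and Hoeffding's inequality, this has probability at most

$$\exp\Big(-\frac{2(0.035z)^2}{23z/8}\Big)\le e^{-z/1200}.$$

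A clean input has at most $S$ neighbors, and there are at most $\delta^{-2}$ phases. Hence a clean input, or a non-overloaded output, ever slips with probability at most

$$(S+1)\,\delta^{-2}e^{-\delta^2S/1200}\le\delta,$$

where we used $S\ge\delta^{-16}$.

So in expectation at most $\delta S$ good singles at $u$ are lost because their input quits. At the end, at most $\delta S$ are still live if $u$ never slipped. The event that $u$ slipped contributes at most another $\delta S$. ∎

**Lemma 5.** *Suppose Step 2 is run. Given $A$, the expected number of good singles at $u$ that fail is at most $8\delta S$.*

*Proof.* Condition also on which singles are read and in which iterations. Call that iteration the *time* of the single. The rules for proposing and reading ignore the outcome of Step 1, the blocks drawn and the colors chosen. So the conditioning does not affect those random choices. There are at most $3S$ possible times, and the read singles at any one port have distinct times.

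Fix a block $(g,m)$. It suffices to prove

$$\sum_e\Pr[e\text{ fails}\mid e\text{ draws }(g,m)]\le8\delta S,\tag{5}$$

where $e$ ranges over the good read singles at $u$. Fix such an $e$, let $v$ be its other port, and condition on its drawing $(g,m)$. Let $J$ be the set of other read singles that draw this block. Each does so independently with probability $B/S$. Let $F_u$ and $F_v$ be the two free sets for the block just before $e$ is read.

*(a) The free sets are large.* Let $w\in\{u,v\}$ have $b$ bundles and $s$ singles. By Fact 2 and Lemma 3, each of the following statements is false with probability at most $\delta$.

- At most $b/G+\eta K$ bundles at $w$ draw group $g$.
- In group $g$, port $w$ is matched in at most $B\deg_{H_g}(w)/K+\eta B$ colors.
- At most $Bs/S+\eta B$ singles of $J$ meet $w$.

If all three hold, Fact 3 shows that at most $(1-4\eta)B+3\eta B$ colors are missing from $F_w$. Thus $|F_u|,|F_v|\ge\eta B$, except with probability at most $6\delta$.

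*(b) Dependence travels only along certain walks.* A *route* is a walk from $u$ with three consecutive parts, each possibly empty:

1. read singles with decreasing times;
2. at most $2R+1$ edges of $H_g$, where $R=\delta^{-5}$;
3. read singles with increasing times.

The singles on a route must be distinct. The route is *open* if all of them lie in $J$. We claim that, given $H_g$ and $J$, the sets $F_u$ and $F_v$ are independent unless some open route ends at $v$.

Draw all halving coins in advance. Give each single an independent uniform ordering of the colors, and let it take the first color free at both ports. This leaves the law of the process unchanged.

The result of one halving at a port depends only on the edges and coins at ports within distance $L+1$. Since $(L+1)\log_2K\le R$, the initial free set of a port depends only on the coins of edges that meet its radius-$R$ ball in $H_g$.

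Let $D_w$ be the set of ports reachable from $w$ by walks in $J$ with decreasing times, including $w$ itself. By induction on time, $F_w$ is determined by the initial free sets in $D_w$ and the orderings of the singles of $J$ with both ends in $D_w$. Suppose $D_u$ and $D_v$ are more than $2R+1$ apart in $H_g$. Then $F_u$ and $F_v$ are functions of disjoint families of independent variables, so they are independent.

Otherwise there is an open route to $v$. If $D_u$ and $D_v$ are disjoint, join a decreasing walk from $u$, a short path in $H_g$, and a reversed decreasing walk from $v$. If they intersect, take decreasing walks from $u$ and $v$ to a common port, of least total length. By minimality these walks share no edge, so they form a route with an empty middle part. This proves the claim.

*(c) Independent free sets intersect.* Given $H_g$ and $J$, the law of $F_v$ is invariant under permutations of the colors. This is because the $B$ matchings are i.i.d. and all later choices are uniform. So $F_v$ is a uniform subset given its size. By (b), the probability that no open route ends at $v$, both sets have size at least $\eta B$, and they are disjoint is at most

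$$(1-\eta)^{\eta B}\le e^{-\eta^2B}\le\delta.$$

*(d) Open routes affect few singles.* Condition on $H_g$, and give a route with $k$ singles the weight $(B/S)^k$. This bounds the probability that it is open. Given its starting port, a monotone part is determined by its set of times. A middle part has at most $K^{2R+2}$ choices. So the total weight of all routes, to all endpoints, is at most

$$\Big(\sum_k\binom{3S}{k}(B/S)^k\Big)^2K^{2R+2}\le e^{6B}K^{2R+2}\le2^{9B}.$$

The routes and their weights do not depend on $e$. Each port $v$ is the other end of fewer than $\mu$ singles at $u$. Therefore the probability of an open route to the other end of $e$, summed over $e$, is at most $\mu2^{9B}\le\mu G\le\delta^3S$.

By (a), (c) and (d), the sum in (5) is at most $6\delta S+\delta S+\delta^3S\le8\delta S$. ∎

If Step 2 is run, Lemmas 2–5 give $\mathbf EU_u\le17\delta S\le\eta S/8$. If it is skipped, then $G\ge N$, so $u$ has at most $N\mu\le\delta^3S$ singles. Lemmas 2 and 3 then give the same bound. This proves Lemma 1. ∎

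### 4.4 Throughput Analysis

For a pool matrix $Z$, let $V(Z)=\sum_uZ_u^2$. The next lemma is a form of the weak departure inequality of [1, Lemma 1]. We repeat that argument to show that the accepting rule does not matter.

**Lemma 6.** *One QPS iteration on $Z$ decreases $V$ by at least $2\|Z\|$ in expectation.*

*Proof.* Put $x_{ij}=Z_{ij}/Z_i$, with $0/0=0$, and $\beta_j=\prod_i(1-x_{ij})$. Let $\alpha_{ij}$ be the probability that a proposal from $i$ to $j$ is accepted. A lone proposal is always accepted, so $\alpha_{ij}(1-x_{ij})\ge\beta_j$.

Each matched port $u$ decreases $V$ by $2Z_u-1$. Input $i$ is matched with probability $\sum_jx_{ij}\alpha_{ij}$, and output $j$ with probability $1-\beta_j$. Since $x_{ij}\le Z_{ij}x_{ij}$, the expected decrease is

$$2\sum_{i,j}\big(Z_{ij}\alpha_{ij}+Z_{ij}(1-\beta_j)-x_{ij}\alpha_{ij}\big)\ge2\sum_{i,j}Z_{ij}\big(\alpha_{ij}(1-x_{ij})+1-\beta_j\big)\ge2\|Z\|.\qquad∎$$

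Let $Z(n)$ be the pool just before $U(n)$ joins it. The pool only shrinks during the following $\eta S$ iterations, so Lemma 6 gives

$$\mathbf E\big[V(Z(n+1))-V(Z(n))\big]\le2\sum_u\mathbf E[Z_u(n)U_u(n)]+\sum_u\mathbf E[U_u(n)^2]-2\eta S\,\mathbf E\|Z(n+1)\|.\tag{6}$$

The same holds conditionally on $Z(n)$. Since $\kappa\le T$, we also have

$$\sum_u\mathbf E[U_u^2]\le\sum_u\mathbf E[A_u^2]\le\sum_u\Lambda_uT(T+\kappa)\le4\lambda T^2.\tag{7}$$

**Theorem 1.** *Under i.i.d. arrivals that are independent across VOQs and satisfy (3), QPS-Cal is stable. Its state at frame boundaries is a Markov chain that returns to the empty state in finite expected time from every state.*

*Proof.* The matrices $U(n)$ are i.i.d., and $U(n)$ is independent of $Z(n)$. So $Z(n)$ is a Markov chain. By Lemma 1, the first term on the right of (6) is at most $\eta S\,\mathbf E\|Z(n)\|$, and likewise conditionally. Also $\|Z(n+1)\|\ge\|Z(n)\|-N\eta S$. The conditional drift of $V$ is therefore at most

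$$-\eta S\|Z(n)\|+4\lambda T^2+2N(\eta S)^2,$$

which is below $-1$ outside a finite set.

A frame has no arrivals with positive probability, since every $\lambda_{ij}<1$. Each QPS iteration on a nonempty pool removes a packet. So $0$ is reachable from every state, and by Foster's criterion $Z$ returns to $0$ in finite expected time.

The full state consists of the pool, the bookings for the coming frame and the arrivals of the last frame. Whenever $Z(n)=0$, frames $n$ and $n+1$ have no arrivals with a fixed positive probability. The switch is then empty at the end of frame $n+1$. ∎

### 4.5 Delay Analysis

**Theorem 2.** *Under the assumptions of Theorem 1, and from any initial state, the long-run average delay of QPS-Cal is almost surely at most*

$$6T/\eta\ \le\ C\kappa\,\varepsilon^{-17}\min\big\{N,\ 2^{C\varepsilon^{-6}}\big\},$$

*where $C$ is an absolute constant.*

*Proof.* Bound the first two terms on the right of (6) by $\eta S\,\mathbf E\|Z(n)\|$ and $4\lambda T^2$. Summing over frames and using $V\ge0$ gives

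$$\limsup_{k\to\infty}\frac1k\sum_{n<k}\mathbf E\|Z(n)\|\le\frac{4\lambda T^2}{\eta S}\le\frac{5\lambda T}{\eta}.$$

Everything booked during frame $n$ has left by the end of frame $n+1$. So for $t$ in frame $n+2$,

$$\|Q(t)\|\le\|Z(n)\|+\|A(n)\|+\|A(n+1)\|+\|A(n+2)\|.\tag{8}$$

The time average of $\mathbf E\|Q(t)\|$ is thus asymptotically at most $5\lambda T/\eta+3\lambda T\le6\lambda T/\eta$.

By Theorem 1 the process is regenerative, so the time average of $\|Q(t)\|$ converges almost surely to a constant. Fatou's lemma bounds that constant by $6\lambda T/\eta$, and Little's law gives the delay bound. Finally, $T\le2G\delta^{-16}$ and $\delta>2^{-14}\varepsilon$. ∎

### 4.6 One Algorithm for All Loads

The cost per slot does not depend on $\varepsilon$ or $\kappa$, so the algorithm can change them as it runs. *Self-tuning QPS-Cal* starts with $\varepsilon=1/2$ and $\kappa=1$. It devotes one iteration in every 32 slots to repeated *surveys*. Proposition 1 leaves room for these.

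Each input counts the total arrivals to each of its VOQs. It also records the largest number that one VOQ has received in one slot. In a survey, the inputs report their counts to the outputs by $N$ cyclic shifts. The ports then pass maxima along a line and back. After $O(N)$ slots, at a time $t$, they all know

$$\hat\varepsilon=1-\frac{\text{largest reported total at a port}}{t},\qquad \hat\kappa=\max\{1,\text{ largest record}\}.$$

The switch *retunes* if $\hat\varepsilon>0$ and either $\varepsilon\notin[\hat\varepsilon/8,\hat\varepsilon]$ or $\kappa\ne\hat\kappa$. To do so, it finishes the current frame, sends the booked packets and puts all others into the pool. It then sets $\kappa=\hat\kappa$, sets $\varepsilon$ to the power of two in $(\hat\varepsilon/4,\hat\varepsilon/2]$, and rebuilds its tables at $O(1)$ operations per slot. This takes a finite time known to all ports. Meanwhile surveys pause and arrivals join the pool.

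A positive $\hat\varepsilon$ is at least $1/t$. So words of $O(\log(Na_{\max}t))$ bits, enough for the clock and the counters, suffice at time $t$.

**Theorem 3.** *Let arrivals be i.i.d. over time, independent across VOQs and bounded by $a_{\max}$. For every $N$ and every rate matrix with $\rho<1$, the following hold almost surely for self-tuning QPS-Cal.*

*(I) It retunes finitely often, and its final parameters satisfy (3), the stability condition of Theorem 1.*

*(II) Its long-run average delay is at most (1).*

*Proof.* There are infinitely many surveys, and $\hat\varepsilon\to1-\rho$ by the strong law of large numbers. Eventually $\hat\kappa$ equals the largest possible value $\kappa^*\le a_{\max}$ of any $a_{ij}(t)$.

From some time on, any two estimates $\hat\varepsilon$ are positive and within a factor of two of each other. A value in $(\hat\varepsilon/4,\hat\varepsilon/2]$ then passes every later test. So at most one more retuning occurs. Taking limits in the test shows that the final parameters satisfy $(1-\rho)/8\le\varepsilon\le1-\rho$ and $\kappa=\kappa^*$. This proves (I).

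For each $k\ge0$, consider the system that never retunes after its $k$th retuning. That retuning ends at a stopping time. Hence Theorem 2 applies to this system on the event that its parameters satisfy (3). The actual trajectory almost surely coincides with that of one of these countably many systems. This proves (II). ∎

## 5. Throughput and Delay Analysis under Markovian Arrivals

Now let the arrival matrix in slot $t$ be a function of a stationary, irreducible and aperiodic finite Markov chain $X(t)$, with stationary law $\pi$. Define the rates and variances in steady state, and let $\theta_{ij}(k)=\operatorname{Cov}(a_{ij}(0),a_{ij}(k))$. Choose $\tau$ such that

$$\Pr[X(t)=y\mid X(0)=x]\le2\pi(y)\quad\text{for all }x,y\text{ and all }t\ge\tau.$$

Like the corresponding lag in [1, Theorem 4], $\tau$ may grow with $N$.

**Theorem 4.** *Let $\rho\le1-\varepsilon$, and run QPS-Cal with fixed parameters $\varepsilon$ and $\kappa$. Then*

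$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbf E\|Q(s)\|\le\lambda\,\frac{16T+10\tau}{\eta}$$

*in each of the following cases.*

*(I) The VOQs have independent arrival processes, and $\sigma_{ij}^2+2\sum_{k\ge1}|\theta_{ij}(k)|\le\kappa\lambda_{ij}$ for all $i,j$.*

*(II) The VOQs are arbitrarily dependent, and $\kappa$ exceeds a threshold depending on $\varepsilon$ and the arrival process.*

The proof is in Appendix B.

## 6. Related Work

**Algorithms with constant work.** QPS was introduced in [5], and [1] proved its guarantees below load $1/2$. These match the guarantees for maximal matchings in [6, 7]. Our Lyapunov function is a close variant of the one in [1, 7]. SB-QPS and SW-QPS [2] are the closest designs to ours, and we take from them the idea of proposals that carry availability bitmaps.

The algorithm of [8] attains 100% throughput with $O(1)$ work, but we know of no size-independent delay bound for it. DISQUO [9] requires crosspoint buffers. The algorithms of [10] have overhead independent of network size, but it grows as the guaranteed fraction of capacity approaches one.

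**Batching and queue-size scaling.** Frame-based scheduling and its connection to edge coloring appear in [3, 11]. For uniform Bernoulli traffic with $\rho\to1$ as $N\to\infty$, Ameen and Wang [4] obtain delay $O\big((1-\rho)^{-1-\gamma}\log\max\{N,1/(1-\rho)\}\big)$ for any fixed $\gamma>0$. Their policy is centralized, with $O(N^3)$ expected amortized work per slot. It also serves leftovers in reserved slots. Its dependence on the load is much better than ours. Grouping packets of one VOQ to save computation appears in [12].

**Tools.** Halving is Gabow's Euler partition [13], localized by cutting long chains as in distributed degree splitting [14]. The accepting rule of Step 2 is randomized greedy edge coloring; see [15] and the earlier tree case discussed there. Subsampling to remove short cycles is used for edge coloring in [16]. Counting monotone walks to bound dependence follows [17]. The shrinking caps in Step 2 resemble the contention resolution of [18].

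The new elements are the division into bundles and singles, the color-symmetric treatment of bundles, and the resulting per-port bound in Lemma 5. Together they make the cost independent of the load.

## 7. Conclusion

Under the i.i.d. traffic model of [1], three constant-time iterations per slot suffice for 100% throughput and an average delay bounded independently of the switch size. We leave open whether the delay can be made polynomial in $1/(1-\rho)$, uniformly in $N$, at the same cost.

## Appendix A. Proof of Proposition 1

**Messages.** The edges of $H_g$ with a given label form a matching. In a *pass* of $W$ iterations, one per label, the two ends of every edge can therefore exchange $O(1)$ words without contention.

A halving uses one pass to pair the edges and one to share each edge's record, which consists of its identifier and coins. In each of $L$ further passes, records advance one position along the chains in both directions. Both ends of an edge then know the next $L$ records on each side. This determines whether the edge is kept, and cycles are recognized by a repeated identifier. The local work is $O(L)$ per edge, so $2L$ passes suffice.

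Step 1 thus takes at most

$$GW+GB\cdot2LW\log_2K\le GB\delta^{-9}=\delta S$$

iterations. Step 2 takes at most $23S/8$, and Step 3 takes $\eta S$.

**Data structures.** An input keeps its unbooked packets in one array with three consecutive segments: the pool, the frame being processed, and the current frame. With back pointers, an insertion or deletion moves $O(1)$ entries. Leftovers join the pool by moving a boundary, so an overloaded input needs no extra work. A QPS proposal is a draw of a uniform index in the first segment. Live singles are kept in a separate array in the same way.

A uniform element of a bitmap is found in $O(1)$ time from a table that lists the elements of every subset of $[B]$. The table has $O(B2^B)$ entries and is built once. It is needed only when $N>2^{9B}$.

**Bookkeeping.** The remaining tasks are to group at most $S$ packets by VOQ, draw labels and blocks, initialize the arrays indexed by labels, blocks and slots, and record the bookings of bundles. Grouping uses $N$ list heads, of which only those touched are reset. These tasks take $O(S)$ operations per port. We spread them over $S/32$ additional iterations without messages.

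The total is at most $(23/8+\delta+\eta+1/32)S\le2.94\,T$. ∎

## Appendix B. Proof of Theorem 4

We first check that the conclusion of Lemma 1 and the bound $4\lambda T^2$ in (7) hold for a stationary frame.

In case (I), the covariance condition gives $\operatorname{Var}A_{ij}\le\kappa\lambda_{ij}T$. So Fact 1 holds, and both conclusions follow as before.

In case (II), let $\kappa\to\infty$, so that $T\to\infty$. Each $A_u/T$ is bounded and tends to $\Lambda_u$ in probability. Hence the probability that some port is overloaded tends to zero. All packets are good when no port is overloaded, so the conclusion of Lemma 2 holds for large $\kappa$. Lemmas 3–5 hold for every $A$, which gives the conclusion of Lemma 1. Also $\sum_u\mathbf E[A_u^2]/T^2\to\sum_u\Lambda_u^2\le2\lambda$, which gives the bound in (7).

Now put $\ell=\lceil\tau/T\rceil$. For $n\ge\ell$,

$$Z_u(n)\le Z_u(n-\ell)+\sum_{k=1}^{\ell}U_u(n-k).$$

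The pool $Z(n-\ell)$ is determined by frames that end at least $\tau$ slots before frame $n$ begins, together with the random choices made in processing them. Given this history, the law of $A(n)$ is at most twice its stationary law. Hence $\mathbf E[U_u(n)\mid Z(n-\ell)]\le\eta S/4$.

Stationarity and the Cauchy–Schwarz inequality give $\mathbf E[U_u(n-k)U_u(n)]\le\mathbf E[U_u(n)^2]$. Inequality (6) does not use independence of the arrivals, and it now yields

$$\mathbf E\big[V(Z(n+1))-V(Z(n))\big]\le\eta S\,\mathbf E\|Z(n-\ell)\|+4(2\ell+1)\lambda T^2-2\eta S\,\mathbf E\|Z(n+1)\|.$$

Summing over $n$ shows that the average of $\mathbf E\|Z(n)\|$ is asymptotically at most

$$5(2\ell+1)\lambda T/\eta\le\lambda(15T+10\tau)/\eta.$$

By (8), the remaining packets add at most $3\lambda T\le\lambda T/\eta$. ∎
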